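# A Memorization Transition in Learning from Extremal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training loss of softmax pooling in the extremal regression model of Levien and GrandPre, where each bag holds $n=e^{\alpha d}$ Gaussian instances and positive bags contain a planted instance. Their phase diagram is derived for directions independent of the data. We determine how far it extends to directions fitted to a fixed set of $\ell$ bags, $p$ of them positive, as $d\to\infty$ with bounded output scale. A third transition appears at an explicit, dimension-independent $p^\star$. For $p\le p^\star$, a direction orthogonal to the target drives the normalized training loss to zero. For $p>p^\star$, vanishing loss forces a positive overlap. Their simulation parameters give $p^\star\approx21.5$ and $p=20$. Off the retrieval boundary and for large $\ell$, the worst-case error of their loss formula is $O(1/\ell)$ at fixed high temperature and $O(\ln\ell/\ell)$ in the frozen phase. It is $O(\sqrt{\ln\ell/\ell})$ if the temperature is also fitted and the overlap is too small for retrieval. Each rate is attained. Finally, gradient flow started in the frozen non-retrieval phase with too small a scale follows, on an initial time interval, ODEs with two additional order parameters.

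---

*Introduction.—* In multiple instance learning (MIL), a label belongs to a bag of instances, and the learner is not told which instance produced it [1]. A large bag offers many candidates. The learner may therefore fit the labels by choosing an irrelevant instance from each bag, much as a classifier might latch onto an incidental patch of each training image.

Levien and GrandPre [2] introduced a solvable model with exponentially large bags. Using the random energy model (REM), they reduced the loss to a function of the softmax sharpness $\lambda$, the output scale $\rho$, and the overlap $u$ with the target. This function has a freezing transition and a retrieval transition. Outside the retrieval phase it is flat in $u$ and bounded away from zero.

The reduction treats the background scores as independent Gaussians, which is correct when the learned direction is independent of the bags. Training destroys that independence. Section S6 of Ref. [2] points out that its gradient tests omit this effect, and raises the possibility of additional dynamical variables. Its simulations use $\ell=100$ bags in dimensions such as $d=150$, so it is not evident that the effect is small.

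Here we compute the effect for a fixed number of bags. We find the highest score that one direction can give to background instances in $m$ bags at once, and construct directions attaining it. This yields a sharp memorization threshold, a closed form for the minimal training loss at overlaps too small for retrieval, and matching upper and lower bounds on the error of the reduction. The upper bounds hold for all directions simultaneously, so they cover any training algorithm that keeps $\rho$ bounded. We then show, for a range of frozen initial conditions, that gradient flow itself departs from the reduced equations. Proofs are in the Supplemental Material.

*Related work.—* The REM is due to Derrida [3]. Lucibello and Mézard [4] applied it to dense associative memories, and they also note that their free energy assumes a state independent of the background patterns. Our spurious directions are sums of instances and resemble the mixture states of Hopfield networks [5]. Asking how many labels they can fit is a capacity problem in the sense of Gardner [6]. Finite-sample analyses of related models treat short sequences with a number of samples proportional to $d$ [7], or EM iterations with a number of bags polynomial in $n$ and $d$ [8].

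Sabato and Tishby [9] showed that max-pooled halfspaces have VC dimension $\Theta(d\ln n)$, which is of order $d^2$ here. Their margin bounds also grow with $\ln n$. For the hard max, the sum of the bag outputs is the support function of a Minkowski sum of random polytopes. Standard concentration arguments for such sums [10] give a dimension-free error of order $\ell^{-1/2}$, up to logarithms. Our rate $\ln\ell/\ell$ improves this quadratically and has a sharp constant. An analogous gain is known for random sections of the cube [11,12]. The existence part of our proof is a Gaussian case of the multivariate covering lemma of information theory [13].

*Data generating process.—* We use the model of Ref. [2] with all vectors divided by $\sqrt d$. Put $a=\sqrt{2\alpha}$ and $n=\lceil e^{\alpha d}\rceil$. Bag $k$ consists of $\boldsymbol z_1^k,\dots,\boldsymbol z_n^k\in\mathbb R^d$. Background instances are independent ${\rm Normal}(0,I_d/d)$ vectors. In each positive bag, one of them is replaced by $\rho_*\boldsymbol v_*$, where $\boldsymbol v_*$ is a fixed unit vector. We assume the identifiability condition $\rho_*>a$.

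The normalized label is $w^k/d=\rho_*\max_i\boldsymbol z_i^k\cdot\boldsymbol v_*$. It tends to $\rho_*^2$ on positive bags and to $a\rho_*$ on negative bags. There are $\ell$ bags, of which $p$ are positive, with $1\le p<\ell$ and $q=p/\ell$. Both $p$ and $\ell$ stay fixed as $d\to\infty$.

*Training.—* A unit vector $\boldsymbol v$ has overlap $u=\boldsymbol v\cdot\boldsymbol v_*$ and gives scores $s_i^k=\boldsymbol z_i^k\cdot\boldsymbol v$. The pooled score and normalized training loss are

$$
o^k=\frac{\sum_i s_i^k e^{\lambda d s_i^k}}{\sum_i e^{\lambda d s_i^k}},\qquad 
\bar L_\ell=\frac1\ell\sum_{k=1}^\ell\Big(\frac{w^k}{d}-\rho\,o^k\Big)^2 .\tag{1}
$$

Let $\phi(\lambda)=(a^2+\lambda^2)/2\lambda$ in the high-temperature phase $\lambda<a$ (H), and $\phi(\lambda)=a$ in the frozen phase $\lambda\ge a$ (L). The retrieval phase (R) is $\rho_*u>\phi(\lambda)$, and the non-retrieval phase (N) is $\rho_*u<\phi(\lambda)$. With $\mu=\min(\lambda,a)$, the reduced loss of Ref. [2] is

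$$
\bar L=q\Delta_+^2+(1-q)\Delta_-^2,\qquad \Delta_-=a\rho_*-\rho\mu,\qquad
\Delta_+=\begin{cases}\rho_*^2-\rho\rho_*u&({\rm R}),\\ \rho_*^2-\rho\mu&({\rm N}).\end{cases}\tag{2}
$$

In N both bag types receive the same prediction, so $\bar L$ is at least the plateau value $L_{\rm pl}=q(1-q)\rho_*^2(\rho_*-a)^2$. Our question is:

> How wrong can Eq. (2) be when $\boldsymbol v$ is chosen after seeing the bags?

We call parameters *admissible* if $\lambda\ge0$ and $0\le\rho\le\rho_{\max}$, where $\rho_{\max}\ge\rho_*^2/a$ is any constant. Some bound is needed. At $\lambda=0$ the model is linear regression on bag means, which can interpolate any $\ell<d$ labels if $\rho$ is unrestricted.

*Loss asymptotics.—* Let $H^k$ be the largest *background* score in bag $k$. It tends to $a$ for a data-independent direction. Its possible excess over $a$ is governed by

$$
h_m(u)=\frac1{\sqrt m}\max\Big\{ux+\sqrt{1-u^2}\,r:\ r>0,\ \ x^2+r^2-1-2\ln r\le ma^2\Big\}.\tag{3}
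$$

The constraint balances the entropy of choosing one instance from each of $m$ bags against the improbability of their sum. For $|u|<1$ and large $m$,

$$
h_m(u)^2=a^2+\frac{1+\ln[ma^2(1-u^2)]+o(1)}{m}.\tag{4}
$$

For $T\ge a$, let $\lambda_c(T)=T-\sqrt{T^2-a^2}$. This decreasing function inverts $\phi$ on $(0,a]$.

**Theorem 1 (Attainable scores).**

*(a) Almost surely, the following holds for every sequence $\lambda_d\ge0$, $\boldsymbol v_d$, even one depending on the data. Pass to a subsequence along which $\lambda\in[0,\infty]$, $u$, and all $H^k$ and $o^k$ converge, and use the same letters for the limits. Then $H^k\ge a$, and for every nonempty set $S$ of bags,*

$$
\frac1{|S|}\sum_{k\in S}(H^k)^2\le h_{|S|}(u)^2.\tag{5}
$$

*Put $T^k=\max(H^k,\rho_*u)$ on positive bags and $T^k=H^k$ on negative bags. Then*

$$
o^k=\begin{cases}\lambda,&\lambda<\lambda_c(T^k),\\ T^k,&\lambda>\lambda_c(T^k),\end{cases}\tag{6}
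$$

*and $o^k\in[\lambda,T^k]$ if $\lambda=\lambda_c(T^k)$.*

*(b) Fix $u\in[-1,1]$, a nonempty set $S$, and $h\in[a,h_{|S|}(u)]$. Almost surely, there are directions $\boldsymbol v_d$ of overlap $u$ with $H^k\to h$ for $k\in S$ and $H^k\to a$ for $k\notin S$.*

A fitted direction therefore cannot change the bulk free energy. It can create outliers, and the softmax retrieves an outlier by the same rule as a planted instance.

*Memorization transition.—* Raise every positive bag to level $h$ and take $\lambda$ just above $\lambda_c(h)$. The positive and negative outputs then have ratio $\kappa(h)=h/\lambda_c(h)$, while the labels have ratio $\rho_*/a$. The two agree at $h=h_c$, where

$$
h_c=\rho_*u_c,\qquad u_c=\sqrt{\frac{a}{2\rho_*-a}} .
$$

Write $\kappa_m(u)=\kappa(h_m(u))$. Let $\mathcal L_d(u)$ be the infimum of $\bar L_\ell$ over admissible parameters with overlap $u$.

**Theorem 2 (Memorization).** *Each of the following holds almost surely.*

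*(a) For fixed $u\in[-1,a/\rho_*]$,*

$$
\mathcal L_d(u)\to\mathcal L(u)=\frac{q(1-q)\rho_*^2\,\big(\rho_*-a\kappa_p(u)\big)_+^2}{1-q+q\,\kappa_p(u)^2}.\tag{7}
$$

*(b) For fixed $u\in[-1,1]$, $\mathcal L_d(u)\to0$ if $u\ge u_c$ or $h_p(u)\ge h_c$. Otherwise $\liminf_d\mathcal L_d(u)>0$.*

*(c) Define*

$$
p^\star=\frac{\xi}{h_c^2},\qquad\text{where } \xi>1 \text{ solves }\ \Big(1-\frac a{\rho_*}\Big)^2\xi=1+\ln\xi .\tag{8}
$$

*If $p\le p^\star$, then $\mathcal L_d(0)\to0$. If $p>p^\star$, every admissible sequence with $\bar L_\ell\to0$ has $\liminf_d u\ge u_c$.*

The threshold does not depend on the number of negative bags. Above it, the plateau is still not flat: Eq. (7) has a strict minimum at $u=0$.

**Corollary 1.** *If $p>p^\star$, then almost surely there are data-dependent initial conditions with $u=0$ that are trapped for all time. Every continuous path from them along which $\bar L_\ell$ does not increase has $\sup_{t\ge0}|u(t)|\to0$ as $d\to\infty$. The path need not be constrained to admissible parameters.*

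*Accuracy of the reduction.—* For fixed $u$ and $\rho$, let $E_d(\lambda)$ be the supremum of $|\bar L_\ell-\bar L|$ over directions of overlap $u$.

**Theorem 3 (Worst-case error).** *Fix $\rho>0$, $|u|<1$ and $q$. In the first three rows below, also fix $\lambda>0$ with $\rho_*u\neq\phi(\lambda)$. Almost surely, the lower and upper limits as $d\to\infty$ both have the following size as $\ell\to\infty$.*

| Regime | Quantity | Size |
|---|---|---|
| $\lambda<\lambda_c(h_1(u))$ | $E_d(\lambda)$ | $0$, for every $\ell$ |
| $\lambda_c(h_1(u))<\lambda<a$ | $E_d(\lambda)$ | $\Theta(1/\ell)$ |
| $\lambda\ge a$ | $E_d(\lambda)$ | $\dfrac{\rho D}{a}\dfrac{\ln\ell}{\ell}+O(1/\ell)$ |
| $\rho_*u<a$ | $\sup_{\lambda>0}E_d(\lambda)$ | $\Theta\big(\sqrt{\ln\ell/\ell}\big)$ |

*Here $D=\max(|\Delta_+|,|\Delta_-|)$ in N and $D=|\Delta_-|$ in R.*

In these regimes, Eq. (2) becomes accurate for all directions after a number of bags that does not grow with $d$. Learning the temperature costs a square root in the rate. The cause is the singularity of $\lambda_c$ at $T=a$: just on the hot side of freezing, an outlier of height $a+\epsilon$ changes the output by order $\sqrt\epsilon$.

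*Gradient flow ODEs.—* We next follow the flow

$$
\dot\lambda=-\partial_\lambda\bar L_\ell,\qquad\dot\rho=-\partial_\rho\bar L_\ell,\qquad\dot{\boldsymbol v}=-P_{\boldsymbol v}\nabla_{\boldsymbol v}\bar L_\ell,\tag{9}
$$

where $P_{\boldsymbol v}$ projects orthogonally to $\boldsymbol v$. For a loss depending on $\boldsymbol v$ only through $u$, this gives $\dot u=-(1-u^2)\partial_u\bar L$, as in Ref. [2]. The reduced equations predict that only $\rho$ moves in the LN phase.

On a fixed training set, the pooled scores $o_\pm$ of the two bag types also move. In this section put $\Delta_+=\rho_*^2-\rho o_+$, $\Delta_-=a\rho_*-\rho o_-$ and $\langle f\rangle=qf_++(1-q)f_-$. Consider

$$
\begin{aligned}
\dot o_\pm&=\frac{2\rho}{\ell}\Delta_\pm+2\rho\big[a^2\langle\Delta\rangle-o_\pm\langle\Delta o\rangle\big],\\
\dot u&=2\rho\big[au_0\langle\Delta\rangle-u\langle\Delta o\rangle\big],\qquad
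\dot\rho=2\langle\Delta o\rangle,\qquad\dot\lambda=0,
\end{aligned}\tag{10}
$$

started from $o_\pm=a$ and $(\lambda_0,u_0,\rho_0)$.

**Theorem 4 (Flow on a fixed training set).** *Let $\lambda_0>a$, $\rho_*u_0<a$ and $0<\rho_0<\rho_*$. Let $\boldsymbol v(0)$ have overlap $u_0$ and be independent of the data. Suppose the solution of Eq. (10) has $o_\pm>a$ and $o_+>\rho_*u$ on $(0,t_{\max}]$, as it does for small $t_{\max}$. Then $(o^k,u,\rho,\lambda)$ under Eq. (9) converges to this solution in probability, uniformly on $[0,t_{\max}]$.*

The flow pulls the initial top instance of each bag away from the rest. Setting $\ell=\infty$ recovers the LN equations of Ref. [2]. At finite $\ell$, the initial rate of loss decrease gains the term $4\rho_0^2\langle\Delta^2\rangle/\ell$. Moreover $\ddot u(0)=-4\rho_0^2\langle\Delta^2\rangle u_0/\ell$, so a nonzero overlap begins to shrink. Near the identifiability boundary, this mechanism completes the memorization.

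**Corollary 2.** *Fix $\alpha$, $p$ and $\ell$. Take $\rho_*=a+\delta^2$, $\rho_0=a-\delta$, $u_0=0$ and $\lambda_0>a$, with $\delta>0$ sufficiently small. From a data-independent start, as $d\to\infty$ and then $t\to\infty$, gradient flow reaches zero normalized training loss with zero overlap.*

*Numerical values.—* Reference [2] uses $\alpha=0.05$, $\rho_*=1.2$, $q=0.2$ and $\ell=100$. These give $u_c\approx0.39$ and $p^\star\approx21.5$, while $q\ell=20$. The limiting model with those parameters therefore lies just inside the memorization phase. Zero loss is attainable for $|u|\lesssim0.36$ and for $u\ge u_c$, but not in between. Equation (7) shows how slowly the plateau is restored at the same $q$.

| $\ell$ | $10^2$ | $10^3$ | $10^4$ | $\infty$ |
|---|---|---|---|---|
| $\mathcal L(0)$ | 0 | 0.072 | 0.140 | 0.180 |
| $\lambda$ in our construction | 0.123 | 0.203 | 0.265 | 0.316 |

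These numbers evaluate the $d\to\infty$ formulas and are not simulations. Corrections at $d=150$ may be substantial.

*Discussion.—* The reduced loss of Ref. [2] extends to fitted directions with the errors in Theorem 3, and those errors cannot be reduced. Up to $p^\star$ positive bags, a vanishing normalized loss does not certify retrieval.

This threshold concerns loss minimization. It is not an information-theoretic barrier, since two positive bags reveal the target as their common instance. We also do not claim that gradient flow from a random start finds the optimal spurious directions. It remains open to describe the flow when $\rho_0>\rho_*$, so that negative bags push their top instances down, and to find the sharp error when $\ell$ grows with $d$.

## References

[1] T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez, Artif. Intell. **89**, 31 (1997).

[2] E. Levien and T. GrandPre, *Phase transitions in learning driven by extremal data*, arXiv:2610.29531.

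[3] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[4] C. Lucibello and M. Mézard, Phys. Rev. Lett. **132**, 077301 (2024).

[5] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985).

[6] E. Gardner, J. Phys. A **21**, 257 (1988).

[7] O. Duranthon *et al.*, *Statistical advantage of softmax attention: insights from single-location regression*, arXiv:2509.21936.

[8] E. Levien, *EM-based iterations for multiple instance learning on a query-value model*, arXiv:2607.17404.

[9] S. Sabato and N. Tishby, J. Mach. Learn. Res. **13**, 2999 (2012).

[10] J. Bourgain, J. Lindenstrauss, and V. Milman, *Minkowski sums and symmetrizations*, Lecture Notes in Math. **1317** (1988).

[11] G. Schechtman, *The random version of Dvoretzky's theorem in $\ell_\infty^n$*, Lecture Notes in Math. **1910** (2007).

[12] K. Tikhomirov, *The randomized Dvoretzky's theorem in $\ell_\infty^n$ and the $\chi$-distribution*, Lecture Notes in Math. **2116** (2014).

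[13] A. El Gamal and Y.-H. Kim, *Network Information Theory* (Cambridge, 2011), Ch. 8.

[14] S. Boucheron, O. Bousquet, and G. Lugosi, ESAIM Probab. Stat. **9**, 323 (2005).

[15] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes* (Springer, 1983).

[16] A. Bovier, I. Kurkova, and M. Löwe, Ann. Probab. **30**, 605 (2002).

---

# Supplemental Material

Constants $c,C>0$ do not depend on $d$. Almost sure statements follow from exponentially small failure probabilities and the Borel–Cantelli lemma, so they hold under any coupling of the dimensions. Positive bags have $n-1$ background instances. This changes no estimate, and we write $n$ for either count.

## S1. Background: REM and uniform counting

We use two known results. The first is the Vapnik–Chervonenkis relative deviation bound [14, Theorem 5.1], combined with Sauer's lemma.

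**Theorem S1.** *Draw $n$ iid points from a law $P$ on $\mathbb R^d$, and let $N(F)$ count those in $F$. Put $B=4[(d+1)\ln(2n+1)+\ln(4/\epsilon)]$. With probability at least $1-2\epsilon$, every halfspace $F$ satisfies*

$$
nP(F)-N(F)\le\sqrt{B\,nP(F)},\qquad N(F)-nP(F)\le\sqrt{B\,N(F)}.
$$

The second describes the frozen REM [15,16] and is used only in Sec. S5.

**Theorem S2.** *Let $s_{(1)}>s_{(2)}>\cdots$ be the order statistics of $n$ iid ${\rm Normal}(0,1/d)$ variables. Then $|s_{(1)}-a|\le C\ln d/d$ with probability tending to one, and $d(s_{(1)}-s_{(2)})$ converges in law to an exponential variable. For each $\lambda'>a$, the sum $\sum_ie^{\lambda'd(s_{(i)}-s_{(1)})}$ is tight.*

Let $N(\boldsymbol v,s)$ count the background instances of a given bag with score at least $s$. Take $\epsilon=e^{-d}$ in Theorem S1, so that $B=O(d^2)$, and use $\sqrt{xy}\le(x+y)/2$. Almost surely, for large $d$ and all $\boldsymbol v,s$,

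$$
\tfrac12n\bar\Phi(s\sqrt d)-Cd^2\le N(\boldsymbol v,s)\le2n\bar\Phi(s\sqrt d)+Cd^2,\tag{S1}
$$

where $\bar\Phi$ is the standard Gaussian tail. Thus, uniformly in $\boldsymbol v$, we have $N=e^{d(a^2-s^2)/2+o(d)}$ for fixed $s\in[0,a)$. We also have $N\le Cd^2e^{d(a^2-s^2)_+/2}$ for all $s\ge0$.

## S2. Attainable scores

### The function $h_m$

Put $J(x,r)=x^2+r^2-1-2\ln r$ and $u_\perp=\sqrt{1-u^2}$. Define

$$
\tau(A,u)=\max\{ux+u_\perp r:J(x,r)\le A\},
$$

so that $h_m(u)=\tau(ma^2,u)/\sqrt m$. We allow real $m>0$.

**Lemma 1.** *The function $h_m(u)$ is continuous, even in $u$, strictly decreasing in $|u|$, and equal to $a$ at $|u|=1$. For $|u|<1$ it is strictly decreasing in $m$ and satisfies Eq. (4). For all $u$, the product $m(\kappa_m(u)-1)$ is nondecreasing in $m$.*

*Proof.* The function $J$ has positive definite Hessian, compact sublevel sets, and minimum $J(0,1)=0$. Continuity, evenness and the case $|u|=1$ follow. For $|u|<1$, the unique maximizer satisfies $x=\theta u$ and $r-1/r=\theta u_\perp$ for some $\theta>0$. In particular $r>1$. Substitution and the envelope theorem give

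$$
\tau=\theta+\frac{u_\perp}r,\qquad\theta\tau=A+2\ln r,\qquad\partial_A\tau=\frac1{2\theta},\qquad\partial_u\tau=-\frac{u}{ru_\perp}.
$$

The last identity gives monotonicity in $|u|$. Monotonicity in $m$ follows from $\partial_A(\tau^2/A)=\tau(A-\theta\tau)/(\theta A^2)<0$.

Next, $\partial_A(\tau^2-A)=\tau/\theta-1>0$. Since $\kappa(h)=h(h+\sqrt{h^2-a^2})/a^2$, at $A=ma^2$ we have

$$
a^2m(\kappa_m-1)=(\tau^2-A)+\tau\sqrt{\tau^2-A},
$$

which increases with $A$. Finally, $\tau^2=A+2\ln r+\tau u_\perp/r$ and $r=\tau u_\perp+O(1)$. Letting $A\to\infty$ gives Eq. (4). ∎

### Sums of one instance from each bag

Let $\Pi$ project orthogonally to $\boldsymbol v_*$. For $\boldsymbol Z\in\mathbb R^d$, write $x(\boldsymbol Z)=\boldsymbol Z\cdot\boldsymbol v_*$ and $r(\boldsymbol Z)=\|\Pi\boldsymbol Z\|$. Among directions of overlap $u$,

$$
\max_{\boldsymbol v}\boldsymbol Z\cdot\boldsymbol v=u\,x(\boldsymbol Z)+u_\perp r(\boldsymbol Z).\tag{S2}
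$$

Fix a set $S$ of $m$ bags. A *tuple* is a choice of one background instance $\boldsymbol z^k$ from each bag in $S$. The next two lemmas use only $\ln n/d\to a^2/2$.

**Lemma 2.** *Fix a unit vector $\omega\in\mathbb R^S$ and $\epsilon>0$. Almost surely, for large $d$, every tuple has $J(x(\boldsymbol Z),r(\boldsymbol Z))\le ma^2+\epsilon$, where $\boldsymbol Z=\sum_k\omega_k\boldsymbol z^k$.*

*Proof.* Each $\boldsymbol Z$ is ${\rm Normal}(0,I_d/d)$. By Stirling's formula, $(x,r)$ has density $e^{O(\ln d)}r^{-2}e^{-dJ/2}$. Since $r^{-2}e^{-2J}$ is integrable,

$$
\mathbb P(J>ma^2+\epsilon)\le e^{O(\ln d)}e^{-(d-4)(ma^2+\epsilon)/2}.
$$

Take a union bound over the $n^m$ tuples. ∎

The case $m=1$ shows that all instances have norm at most $C$.

**Lemma 3.** *Let $r\ge1$, $J(x,r)<ma^2$ and $\epsilon>0$. Almost surely, for large $d$, some tuple has $(x(\boldsymbol Z),r(\boldsymbol Z))$ within $\epsilon$ of $(x,r)$, where $\boldsymbol Z=m^{-1/2}\sum_k\boldsymbol z^k$.*

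*Proof.* We use the second moment argument behind the covering lemma [13]. Take independent ${\rm Normal}(0,I_d/d)$ vectors $\boldsymbol g^k$, and put $\boldsymbol G=m^{-1/2}\sum_k\boldsymbol g^k$. Let $Q$ be the joint law of

$$
\boldsymbol z^k=\boldsymbol g^k+m^{-1/2}\big[x\boldsymbol v_*+(r-1)\Pi\boldsymbol G\big],\qquad k\in S .
$$

Under $Q$, $(x(\boldsymbol Z),r(\boldsymbol Z))\to(x,r)$ in probability.

For nonempty $I\subseteq S$, let $\Lambda_I$ be the density of the $I$-marginal of $Q$ relative to the background law, and put $f=|I|/m$. In each coordinate orthogonal to $\boldsymbol v_*$, this marginal multiplies the variance of one mode by $1+f(r^2-1)$. Along $\boldsymbol v_*$, it shifts each mean by $x/\sqrt m$. The law of large numbers gives, in $Q$-probability,

$$
\frac2d\ln\Lambda_I\to fx^2+f(r^2-1)-\ln[1+f(r^2-1)]\le fJ(x,r)<|I|a^2 .
$$

The first inequality is concavity of the logarithm.

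Let $\mathcal B$ be the event that the tuple has the desired property and that $\Lambda_I\le n^{|I|}e^{-cd}$ for every nonempty $I$. For small $c$, $Q(\mathcal B)\to1$. Return to the actual bags and define

$$
W=n^{-m}\sum_{\rm tuples}\Lambda_S\mathbf 1_{\mathcal B},\qquad\text{so that}\quad\mathbb EW=Q(\mathcal B).
$$

Tuples sharing no instance are independent. At most $n^{2m-|I|}$ ordered pairs agree exactly on $I$, and for each such pair the expected product is

$$
\mathbb E\Big[\mathbb E\big[\Lambda_S\mathbf 1_{\mathcal B}\mid(\boldsymbol z^k)_{k\in I}\big]^2\Big]\le\mathbb E\big[\Lambda_I^2\,\mathbf 1\{\Lambda_I\le n^{|I|}e^{-cd}\}\big]\le n^{|I|}e^{-cd}.
$$

Hence ${\rm Var}\,W\le2^me^{-cd}$. By Chebyshev's inequality, $\mathbb P(W=0)$ is exponentially small. ∎

### Proof of Theorem 1

*(a)* Equation (S1) gives $H^k\ge a$. Apply Lemma 2 and Eq. (S2) to the tuple of top background instances. This gives $\sum_{k\in S}\omega_kH^k\le\sqrt m\,h_m(u)$ simultaneously for a countable dense set of unit vectors $\omega$, which proves Eq. (5).

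For Eq. (6), consider the free energy of one bag, including its planted instance if present:

$$
f_d(\beta)=d^{-1}\ln\sum_ie^{\beta ds_i},\qquad\beta>0 .
$$

Negative scores contribute at most $n$ to the sum. Divide the nonnegative scores into $O(d)$ bins of width $1/d$ and use the upper bound in Eq. (S1). For a lower bound, use either the top instance or the lower count at a fixed $s<a$. The two bounds agree, giving

$$
f_d(\beta)\to\max\Big\{\beta T^k,\ \max_{0\le s\le a}\big[\beta s+\tfrac12(a^2-s^2)\big]\Big\}
=\begin{cases}(a^2+\beta^2)/2,&\beta\le\lambda_c(T^k),\\ \beta T^k,&\beta\ge\lambda_c(T^k).\end{cases}
$$

The $f_d$ are convex, so $f_d'(\beta)$ converges to the derivative of this limit at every positive $\beta\ne\lambda_c(T^k)$. The pooled score is $f_d'(\lambda_d)$. Bracketing $\lambda_d$ between fixed values of $\beta$ proves the claim for $0<\lambda<\infty$. For $\lambda=\infty$, also use that $f_d'$ is at most the top score. For $\lambda=0$, also use $f_d'(0)\to0$, which holds because the mean instance of the bag tends to zero in norm.

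*(b)* If $\boldsymbol v_d$ is independent of bag $k$, then $\mathbb P(H^k>a+\epsilon)\le ne^{-d(a+\epsilon)^2/2}$, so $H^k\to a$. This handles $h=a$ and gives the limits of the labels. It also handles bags outside $S$, because our directions will depend only on bags in $S$.

Now let $h=h_m(u)>a$, so $|u|<1$. Choose the tuple and direction maximizing Eq. (S2), with $\boldsymbol Z=m^{-1/2}\sum_k\boldsymbol z^k$. The maximizer in Eq. (3) can be approached along the segment from $(0,1)$, by points with $r\ge1$ and $J<ma^2$. Lemma 3 therefore gives

$$
\liminf_d\frac1m\sum_{k\in S}H^k\ge h_m(u).
$$

In any subsequential limit, the mean of these $H^k$ is at least $h_m(u)$, while their root mean square is at most $h_m(u)$. They must all equal $h_m(u)$.

For $a<h<h_m(u)$, Lemma 1 provides $\gamma\in(0,1)$ with $h=h_{m/\gamma}(u)$. Repeat the construction in a fixed subspace of dimension $\lceil\gamma d\rceil$ containing $\boldsymbol v_*$. This replaces $a^2$ by $a^2/\gamma$ and multiplies the scores by $\sqrt\gamma$. The resulting level is $\sqrt{\gamma/m}\,\tau(ma^2/\gamma,u)=h$. ∎

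## S3. The loss profile

Lower bounds in this section and upper bounds in the next are proved for the subsequential limits in Theorem 1(a). By compactness they hold for arbitrary sequences, including those whose overlaps only converge to $u$. Equation (6) implies

$$
\mu\le o^k\le T^k,\qquad\text{and}\qquad o^k>\mu\ \Longrightarrow\ \mu\ge\lambda_c(T^k).\tag{S3}
$$

**Lemma 4.** *If $\rho_*u\le a$, the mean of $o^k$ over any $m$ bags is at most $\mu\,\kappa_m(u)$.*

*Proof.* Here $T^k=H^k$. Suppose $j\ge1$ of the bags have $o^k>\mu$, since the case $j=0$ is trivial. By Eq. (5), the mean and the minimum of their $H^k$ are at most $h_j$. Equation (S3) then gives $\mu\ge\lambda_c(h_j)$, or $h_j\le\mu\kappa_j$. By Lemma 1,

$$
\sum_k(o^k-\mu)\le j\mu(\kappa_j-1)\le m\mu(\kappa_m-1).\qquad∎
$$

### Proof of Theorem 2

The function $\kappa$ is increasing. Direct substitution gives $h_c>a$, $\lambda_c(h_c)=au_c$ and $\kappa(h_c)=\rho_*/a$.

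*(a)* Let $y_\pm$ be the mean prediction $\rho o^k$ on each bag type. Lemma 4 and $o^k\ge\mu$ give $y_+\le\kappa_py_-$. By Jensen's inequality, the limiting loss is at least

$$
q(\rho_*^2-y_+)^2+(1-q)(a\rho_*-y_-)^2 .
$$

Its minimum over the half-plane $y_+\le\kappa_py_-$ is Eq. (7).

Conversely, use Theorem 1(b) to raise the positive bags to $h=\min(h_p(u),h_c)$. Take $d\to\infty$ and then $\lambda\downarrow\lambda_c(h)$. The pooled scores become $h$ on positive bags and $h/\kappa(h)$ on negative bags. Optimizing $\rho$ attains Eq. (7). The optimal $\rho h$ lies between $\kappa(h)a\rho_*$ and $\rho_*^2$, so $\rho\le\rho_*^2/a$ is admissible.

*(b)* If $u\ge u_c$, use a data-independent direction, $\rho=\rho_*/u$ and $\lambda\downarrow au$. Since $au\ge\lambda_c(\rho_*u)$, both residuals vanish. This is the fixed curve found in Ref. [2]. If $u<u_c$ and $h_p(u)\ge h_c$, raise the positive bags to $h_c$, and take $\rho=\rho_*/u_c$ and $\lambda\downarrow au_c$.

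Conversely, suppose an admissible limit has zero loss. Then $\rho>0$, all negative bags have the same pooled score $o_->0$, and every positive bag has $o^k=(\rho_*/a)o_->\mu$. By Eq. (S3),

$$
T^k\ge o^k\ge\frac{\rho_*}{a}\mu\ge\frac{\rho_*}{a}\lambda_c(T^k).
$$

Thus $T^k\ge h_c$ on every positive bag. Either $\rho_*u\ge h_c$, or all $p$ positive bags have $H^k\ge h_c$. In the second case Eq. (5) gives $h_p(u)\ge h_c$.

*(c)* At $u=0$, the number $\xi=mh_m(0)^2$ is the root above one of $\xi-1-\ln\xi=ma^2$. Since $1-a^2/h_c^2=(1-a/\rho_*)^2$, Eq. (8) says that $h_{p^\star}(0)=h_c$. By Lemma 1, $h_p(0)\ge h_c$ if $p\le p^\star$, and $h_p(u)<h_c$ for all $u$ if $p>p^\star$. The two directions of the proof of (b) finish the argument. ∎

### Proof of Corollary 1

For $p>p^\star$, Lemma 1 shows that $\mathcal L(u)$ increases strictly with $|u|$ on $|u|\le a/\rho_*$, and that $\mathcal L(0)<L_{\rm pl}$. Start from the construction in (a), with $u=0$ and loss tending to $\mathcal L(0)$.

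Fix $0<\epsilon\le a/\rho_*$ and a large $\rho_{\max}$. Suppose that, for infinitely many $d$, a path reaches the boundary of the region $|u|\le\epsilon$, $\lambda\ge0$, $0\le\rho\le\rho_{\max}$. Take a subsequential limit of the first hitting points. Its loss is at most $\mathcal L(0)$, which excludes $|u|=\epsilon$.

The loss is also below $L_{\rm pl}$, so the predictions are not all equal. Hence $\rho>0$ and some $o^k>\mu$. Equations (S3) and (5) give $\mu\ge\lambda_c(h_1(0))>0$, which excludes $\lambda=0$. Every prediction is now at least $\rho\lambda_c(h_1(0))$, which excludes $\rho=\rho_{\max}$ if that constant is large enough. No boundary point remains. ∎

## S4. Proof of the error rates

We prove Theorem 3. In a subsequential limit, let $\delta_k\ge0$ be the excess of $o^k$ over its value in Eq. (2). Let $\Delta_k$ be the residual in Eq. (2) for the type of bag $k$. Then

$$
\bar L_\ell-\bar L\to\frac1\ell\sum_k\big(\rho^2\delta_k^2-2\rho\Delta_k\delta_k\big).\tag{S4}
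$$

By Eq. (5), the $m$th largest $H^k$ is at most $h_m(u)$. In particular, all $\delta_k$ are bounded independently of $\ell$.

*High temperature.* A bag has $\delta_k\ne0$ only if $H^k\ge\phi(\lambda)>a$. In the first row this is impossible, because $h_1<\phi(\lambda)$. In the second row it happens for at most $\max\{m:h_m\ge\phi(\lambda)\}$ bags, a number independent of $\ell$. For the lower bound, raise one negative bag to $h\in(\phi(\lambda),h_1)$. Its term in Eq. (S4) is nonzero for all but at most one such $h$.

*Low temperature.* Now $o^k=T^k$, so $\delta_k\le H^k-a$. Equations (4) and (5) give

$$
\sum_k\delta_k\le\ell(h_\ell-a)=\frac{\ln\ell}{2a}+O(1),\qquad\sum_k\delta_k^2\le\sum_{m\ge1}(h_m-a)^2=O(1).
$$

In R, a positive bag contributes only if $H^k>\rho_*u>a$, which holds for $O(1)$ bags. This proves the upper bound. For the lower bound, raise all $m$ bags of the type defining $D$ to level $h_m$. Since $m$ is a fixed fraction of $\ell$, we have $m(h_m-a)=\ln\ell/2a+O(1)$.

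*Fitted temperature.* For every $\lambda\in[0,\infty]$, Lemma 4 and Eq. (4) give

$$
\frac1\ell\sum_k\delta_k\le a(\kappa_\ell-1)=O\big(\sqrt{\ln\ell/\ell}\big).
$$

This bounds Eq. (S4). For the lower bound, the two residuals differ by $\rho_*(\rho_*-a)$, so one is nonzero at $\lambda=a$. Raise all $m$ bags of that type to $h_m$, and let $\lambda\downarrow\lambda_c(h_m)$. Each has $\delta_k=\sqrt{h_m^2-a^2}\sim\sqrt{\ln m/m}$. As $\ell\to\infty$ we have $\lambda_c(h_m)\to a$, so the linear term dominates Eq. (S4). ∎

## S5. Gradient flow equations

### Proof of Theorem 4

**The locked flow.** Call the initial top instance of bag $k$ its *leader*, denote it by $\boldsymbol\zeta^k$, and give it index $0$. With probability tending to one it is a background instance. The components of background instances orthogonal to $\boldsymbol v(0)$ are independent of the initial scores. Therefore, in probability,

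$$
\boldsymbol\zeta^j\cdot\boldsymbol\zeta^k\to a^2+\mathbf 1\{j=k\},\qquad\boldsymbol\zeta^k\cdot\boldsymbol v_*\to au_0 .
$$

Define the *locked flow* $(\tilde{\boldsymbol v},\tilde\rho,\lambda_0)$ by replacing $o^k$ with $\boldsymbol\zeta^k\cdot\boldsymbol v$ in the loss. Its leader scores, overlap and scale obey a closed system whose coefficients are these inner products and the labels. They converge, with their first derivatives, to the solution of Eq. (10).

Since $\rho_0<\rho_*$, both initial residuals are positive, so $\dot o_\pm(0)>0$. Together with the hypothesis on $t_{\max}$, this gives $\eta>0$ such that, with probability tending to one,

$$
\boldsymbol\zeta^k\cdot\tilde{\boldsymbol v}(t)\ge a+\eta t-C\ln d/d\qquad(0\le t\le t_{\max}).\tag{S5}
$$

After decreasing $\eta$, each positive bag's leader also exceeds the planted score by $\eta$ throughout.

The locked flow stays in $V={\rm span}(\boldsymbol v(0),\boldsymbol\zeta^1,\dots,\boldsymbol\zeta^\ell)$. Condition on the initial scores and the leaders. The squared projection onto $V$ of any other background instance has the law of $s_i(0)^2+\chi^2_\ell/d$. A union bound using the $\chi^2_{\ell+1}$ tail shows that, with probability tending to one, all these instances satisfy

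$$
\boldsymbol z_i^k\cdot\tilde{\boldsymbol v}(t)\le a+C\ln d/d\qquad\text{for all }t.\tag{S6}
$$

**Comparison with the true flow.** Fix $\lambda'\in(a,\lambda_0)$. Along the true flow, define the gaps and their total weight by

$$
g_i^k=d(s_0^k-s_i^k),\qquad Y=\sum_k\sum_{i\ne0}e^{-\lambda'g_i^k}.
$$

By Theorem S2, the event that $Y(0)\le K$ and all initial gaps with $i\ne0$ are at least $1/K$ has limiting probability arbitrarily close to one for large $K$. We work on this event and let constants depend on $K$.

Within a bag, write $\sigma_i$ for the softmax weights and $\bar g=\sum_i\sigma_ig_i$. Differentiation gives

$$
\nabla_{\boldsymbol v}o=\sum_ic_i\boldsymbol z_i,\qquad c_i=\sigma_i[1+\lambda(\bar g-g_i)],\qquad\partial_\lambda o=\frac{{\rm Var}_\sigma(g)}{d}.
$$

Note that $\sum_ic_i=1$. Suppose the gaps are nonnegative, $\rho$ is bounded, and $\lambda$ is close to $\lambda_0$. Then $\sigma_i(1+g_i^2)\le Ce^{-\lambda'g_i}$, so

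$$
\sum_{i\ne0}|c_i|\le CY,\qquad|o-s_0|+|\partial_\lambda o|\le CY/d .
$$

The true and locked vector fields thus differ by at most $CY$. The locked field has a Lipschitz constant independent of $d$. As long as these conditions hold, Grönwall's inequality gives

$$
\varepsilon(t):=\|\boldsymbol v-\tilde{\boldsymbol v}\|+|\rho-\tilde\rho|+|\lambda-\lambda_0|\le C\int_0^tY(t')\,dt'.\tag{S7}
$$

To control $Y$, note that Eq. (S1) implies $N(\boldsymbol v,s)\le Cd^2e^{da(a-s)_+}$ for every real $s$. Summing a geometric series over bins of width $1/d$, the background instances satisfy

$$
\sum_{i:\,s_i\le s}e^{\lambda'd(s_i-a)}\le Cd^2e^{d[\lambda'(s-a)+a(a-s)_+]}.\tag{S8}
$$

**Separation of the leaders: $t\le t_1=d^{-7/8}$.** Call an instance *near* if its initial score is at least $a-d^{-3/4}$, and *far* otherwise. Leaders are near and planted instances are far. By Eq. (S8), far instances contribute at most $e^{-cd^{1/4}}$ to $Y(0)$.

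There are at most $e^{Cd^{1/4}}$ near instances. Their components orthogonal to $\boldsymbol v(0)$ are independent Gaussians. A union bound shows that, with probability tending to one, the Gram matrix of these components is entrywise $o(1)$ from the identity.

Run the flow until $t_1$, stopping earlier if $Y$ reaches $2K$ or a gap falls to $1/(2K)$. During this time the parameters move by $O(d^{-7/8})$ and the gaps by $O(d^{1/8})$. Far gaps remain large, and the far contributions to $Y$ and to $\sum_i|c_i|$ remain at most $e^{-cd^{1/4}}$. Since $\sum_i|c_i|\le C$, every near instance satisfies, uniformly,

$$
\dot s_i=\frac{2\rho_0\Delta_\pm(0)}{\ell}\,c_i+o(1),
$$

where the subscript is its bag type. Moreover,

$$
c_0-c_i=(\sigma_0-\sigma_i)(1+\lambda\bar g)+\lambda\sigma_ig_i\ge\sigma_0-\sigma_i\ge\frac{1-e^{-\lambda'/(2K)}}{1+2K}.
$$

Hence $\dot g_i\ge cd$ for all near non-leaders, and $Y(t)\le Ke^{-cdt}+e^{-cd^{1/4}}$. The early stop never occurs. We obtain $\int_0^{t_1}Y=O(1/d)$, and so $\varepsilon=O(1/d)$ up to $t_1$.

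**Persistence: $t_1\le t\le t_{\max}$.** Continue while $\varepsilon\le d^{-15/16}$. By Eqs. (S5) and (S6), leaders score at least $a+\eta d^{-7/8}-Cd^{-15/16}$, while all other background instances score at most $a+Cd^{-15/16}$. Planted instances have gaps at least $\eta d/2$. All gaps are therefore positive, and Eq. (S8) gives $Y\le e^{-cd^{1/8}}$.

By Eq. (S7), $\varepsilon$ remains $O(1/d)$ and never reaches $d^{-15/16}$. The true flow thus follows the locked flow on all of $[0,t_{\max}]$, with $|o^k-s_0^k|=O(1/d)$. Letting $K\to\infty$ completes the proof. ∎

### Proof of Corollary 2

With $u_0=0$, Eq. (10) gives $u\equiv0$. The residuals start at $\Delta_\pm(0)=a\delta+O(\delta^2)$ and obey a linear system whose coefficients depend smoothly on $(o_\pm,\rho)$. At $o_\pm=\rho=a$, that system is

$$
\dot\Delta_\pm=-\frac{2a^2}{\ell}\Delta_\pm-2a^2\langle\Delta\rangle .
$$

Thus $\langle\Delta^2\rangle$ decays exponentially while $(o_\pm,\rho)$ stays in a fixed neighborhood of this point. Their velocities are bounded by $C\langle\Delta^2\rangle^{1/2}$, so they move by only $O(\delta)$ and never leave the neighborhood.

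The coefficients therefore stay within $O(\delta)$ of those displayed. Variation of constants gives $\Delta_\pm=a\delta e^{-\nu t}+O(\delta^2e^{-ct})$, with $\nu=2a^2(1+1/\ell)$. Substituting in Eq. (10) and integrating,

$$
o_\pm(t)-a=\frac{\delta}{\ell+1}\big(1-e^{-\nu t}\big)+O\big(\delta^2\min(t,1)\big).
$$

For small $\delta$ this is positive at every $t>0$. Theorem 4 then applies for every $t_{\max}$, and the limiting loss $\langle\Delta^2\rangle$ tends to zero. ∎
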